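# A Sharp Threshold for the Superlinear Convergence of Smoothing Newton Methods under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which smoothing functions $g$ make the Chen–Mangasarian method, in the form studied by Tseng, converge superlinearly when solutions are not isolated. The problems are smooth monotone complementarity problems on the orthant or the semidefinite cone. We consider bounded runs whose cluster points are strictly complementary solutions satisfying a local error bound. All such runs, with arbitrary correctors, are superlinear if and only if $\tau^2(1-g'(\tau))\to\infty$. The two standard smoothing functions fail this test. For them we construct a convex problem in three variables on which, from an open set of starting points, the rate is only linear and the Newton steps oscillate forever. On the orthant, we also characterize the strictly complementary solutions near which every $g$ gives Newton directions of the order of the smoothing parameter.

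**Keywords:** Error bound, nonisolated solutions, smoothing method, Newton method, semidefinite complementarity.

## 1 Introduction

Let $\mathbb E$ be the space of block-diagonal symmetric matrices with prescribed block sizes, with the trace inner product. Let $\mathcal K$ be its positive semidefinite cone and $P$ the projection onto $\mathcal K$. Blocks of size one give the *orthant case* $\mathbb E=\Re^n$, $\mathcal K=\Re^n_+$. The complementarity problem (CP) asks for $w=(x,y)$ with

$$x\in\mathcal K,\quad y\in\mathcal K,\quad \langle x,y\rangle=0,\quad F(x)=y.\tag{1}$$

Throughout, $F$ is monotone on $\mathbb E$ and $F'$ is locally Lipschitz. The solution set $S$ is assumed nonempty, and $X^*$ is the set of its $x$-components.

The smoothing method of Chen and Mangasarian [3], extended to matrices in [4], uses the maps

$$H_0(w)=\begin{bmatrix}x-P(x-y)\\F(x)-y\end{bmatrix},\qquad H_\mu(w)=\begin{bmatrix}x-\mu g((x-y)/\mu)\\F(x)-y\end{bmatrix}.$$

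Here $g$ acts on eigenvalues and belongs to the class $\mathcal{CM}$: it is convex and $C^1$, $0<g'<1$, and both $g(-\tau)$ and $g(\tau)-\tau$ vanish as $\tau\to\infty$. The predictor and centering directions $d=(u,v)$ solve, respectively,

$$H'_\mu(w)d=-H_0(w),\tag{2}$$

$$H'_\mu(w)d=-H_\mu(w).\tag{3}$$

The standard choices of $g$ are the Chen–Harker–Kanzow–Smale function and the neural network function,

$$g(\tau)=(\tau+\sqrt{\tau^2+4})/2,\qquad g(\tau)=\ln(1+e^\tau).\tag{4}$$

Tseng [18] proposed to replace isolatedness of solutions by the error bound

$$\operatorname{dist}(x,X^*)\le\kappa\|x-P(x-F(x))\|\quad\text{whenever the right side is small enough.}\tag{5}$$

On the orthant, under (5) and asymptotic strict complementarity, he proved quadratic convergence of an interior-point method. For the smoothing method he needed $F$ to be affine, and his conditions on $g$ exclude the second function in (4). He also introduced the functions $g_\gamma$ with

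$$g_\gamma'(-\tau)=1-g_\gamma'(\tau)=\tfrac12(1+2\tau)^{-1-\gamma}\qquad(\tau\ge0).$$

With the right additive constant, $g_\gamma\in\mathcal{CM}$ for $\gamma>0$. He observed that for nonlinear $F$ his argument would need a function like $g_0\notin\mathcal{CM}$, and asked whether the result extends to it. He also asked how (5) is related to the invariance assumptions on $F'$ made in [13, 16].

Later work obtained fast convergence to nonisolated solutions by changing the Newton subproblem. The devices include Levenberg–Marquardt or proximal terms [7, 11, 12, 19], identification of degenerate indices [5], and linear programming subproblems [6]. Some of these methods dispense with strict complementarity. For smoothing methods, [8] treats affine problems on the orthant, and [4] assumes nondegeneracy. These results do not say when the unmodified direction (2) is enough.

We show that the answer depends only on the tail $\psi(\tau)=1-g'(\tau)$, through the condition

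$$\tau^2\psi(\tau)\to\infty\quad\text{as }\tau\to\infty.\tag{6}$$

If $g'$ is read as a distribution function, membership in $\mathcal{CM}$ forces a finite mean, while (6) forces an infinite variance.

For bounded runs that cluster only at strictly complementary solutions with a local error bound, we prove the following.

* Condition (6) is necessary and sufficient for all such runs to be superlinear (Props. 1 and 2). It is necessary already for convex minimization on $\Re^2_+$, and for affine $F$ on $2\times2$ matrices. The worst-case order of $g_\gamma$, $0<\gamma<1$, is exactly $2-\gamma$. With a suitable neighborhood, $g_0$ gives order two for nonlinear $F$, which answers Tseng's first question.
* If $\tau^2\psi(\tau)$ is bounded, as it is for both functions in (4), then failure can occur on an open set of starting points, with the usual corrector or with none (Prop. 3).

On the orthant, Prop. 4 separates the error bound from invariance. At a strictly complementary solution, the error bound is equivalent to $\|d\|=O(\mu)$ for $g_0$. An invariance condition on $F'$ is equivalent to $\|d\|=O(\mu)$ for every $g\in\mathcal{CM}$.

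Rebjock and Boumal [14] observed, for a nonconvex function, that a Newton step can be long near nonisolated minimizers. Other failures of Newton's method or flow for convex functions appear in [2, 9]. Our example combines convexity, an error bound, and an attracting cycle.

Sec. 2 states the method. Secs. 3 and 4 treat sufficiency and necessity, Sec. 5 treats invariance, and Sec. 6 gives extensions.

We write $r(w)=\|H_0(w)\|$ and $z=x-y$. The vector of ones is $e$, and $\|\cdot\|_\infty$ is the largest absolute eigenvalue. The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

## 2 The Smoothing Method

Fix $\beta_1>g(0)$ and $\beta_2>0$. As in [18], let

$$\mathcal N=\{(w,\mu):\ \mu>0,\ \|x-\mu g(z/\mu)\|_\infty\le\beta_1\mu,\ \|F(x)-y\|\le\beta_2\mu\},$$

and let $m(w)=\inf\{\mu:(w,\mu)\in\mathcal N\}$. For $g=g_0$ only, we put $P(z)$ in place of $\mu g(z/\mu)$ and allow any $\beta_1>0$. For $g\in\mathcal{CM}$ we have $0\le g(\tau)-\max\{\tau,0\}\le g(0)$. Hence in both cases there are $c_0,c_1>0$ with

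$$r(w)\le c_0\mu\ \Longrightarrow\ (w,\mu)\in\mathcal N\ \Longrightarrow\ r(w)\le c_1\mu.\tag{7}$$

In particular $m\asymp r$.

**Algorithm 1** ([18]). *Start from $(w^0,\mu^0)\in\mathcal N$. At iteration $k$, compute $d^k$ from (2) at $(w^k,\mu^k)$. Let $\hat w^k$ minimize $m$ on the segment $[w^k,w^k+d^k]$, and set $\hat\mu^k=m(\hat w^k)$. Stop if $\hat\mu^k=0$. Otherwise a corrector supplies some $(w^{k+1},\mu^{k+1})\in\mathcal N$ with $\mu^{k+1}\le\hat\mu^k$.*

**Note 1.** The *null corrector* returns $(\hat w^k,\hat\mu^k)$. The *usual corrector* [18, (14)] computes $\hat d$ from (3) at that point and returns $(\hat w^k+\alpha\hat d,(1-\sigma\alpha)\hat\mu^k)$. Here $\sigma\in(0,1)$ is fixed. The step $\alpha$ is reduced from $1$ until the result lies in $\mathcal N$, with a smaller positive constant in place of $\beta_1$.

**Note 2.** A solution $\bar w$ is *strictly complementary* if $\bar x+\bar y$ is positive definite. Then $\bar z$ is nonsingular, so $P$ is smooth near $\bar z$ and $H_0'$ is Lipschitz near $\bar w$. We call $\bar w$ *regular* if, in addition, $\operatorname{dist}(w,S)=O(r(w))$ near $\bar w$. This last property follows from (5).

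An infinite run is *regular* if it is bounded, $\mu^k\to0$, and all its cluster points are regular. Under (5), these are the hypotheses on the iterates in [18, Prop. 2].

**Note 3.** Equation (2) reads

$$(I-D)u+Dv=-(x-P(z)),\qquad F(x)+F'(x)u=y+v,\tag{8}$$

where $D$ is the derivative of $z\mapsto\mu g(z/\mu)$. In an eigenbasis of $z$, the map $D$ multiplies each entry by a divided difference of $\mu g(\cdot/\mu)$ at two eigenvalues [1, Sec. V.3]. Thus $0\prec D\prec I$, and monotonicity makes (8) uniquely solvable.

Suppose that the eigenvalues of $z$ have absolute values in a fixed interval $[\rho,R]$, $\rho>0$. Then, for $g\in\mathcal{CM}\cup\{g_0\}$,

$$D\preceq(1-\psi(R/\mu))I,\qquad\|D-P'(z)\|=O(\mu).\tag{9}$$

The first bound holds because $g'$ is nondecreasing. For eigenvalues of equal sign, the second follows from the boundedness of $\tau\psi(\tau)$ and $\tau g'(-\tau)$. For $g\in\mathcal{CM}$ these even tend to zero, because both tails are monotone and integrable. For eigenvalues $a>0>-b$, the error is $\mu[g(a/\mu)-a/\mu-g(-b/\mu)]/(a+b)$, and the bracket is bounded.

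## 3 Superlinear convergence for heavy tails

Direction (2) may be much longer than $\sqrt\mu$, so the Taylor bound $O(\|d\|^2)$ does not give progress. The first two lemmas provide a substitute. We state the first for inclusions; CP is the case where $\mathcal A$ is the normal cone map of $\mathcal K$.

**Lemma 1.** *Let $\mathcal A$ be maximal monotone. The solution set of $0\in F(x)+\mathcal A(x)$ is convex, and $F$ is affine on it. In particular, $S$ is convex.*

**Proof.** Convexity holds because $F+\mathcal A$ is maximal monotone. For solutions $a,b$, monotonicity of $F$ and $\mathcal A$ gives $\langle F(a)-F(b),a-b\rangle=0$. Let $s\in[0,1]$, $x_s=(1-s)a+sb$ and $y_s=(1-s)F(a)+sF(b)$. Then, for every $x$,

$$\langle F(x)-y_s,x-x_s\rangle=(1-s)\langle F(x)-F(a),x-a\rangle+s\langle F(x)-F(b),x-b\rangle\ge0.$$

Letting $x\to x_s$ from each direction gives $F(x_s)=y_s$. ∎

**Lemma 2.** *Let $G'$ be $L$-Lipschitz on a convex set containing $a,a+d,\hat a,\hat b$, and let $G$ be affine on $[\hat a,\hat b]$. With $\Delta=\|a-\hat a\|+\|a+d-\hat b\|$,*

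$$\|G(a+d)-G(a)-G'(a)d\|\le L\Delta(3\|d\|+2\Delta).$$

**Proof.** Put $\hat d=\hat b-\hat a$, so that $\|d-\hat d\|\le\Delta$. For $s\in[0,1]$ we have $G'(\hat a+s\hat d)\hat d=G'(\hat a)\hat d$. Therefore $[G'(a+sd)-G'(a)]d$ equals

$$[G'(a+sd)-G'(a)](d-\hat d)+[G'(a+sd)-G'(\hat a+s\hat d)]\hat d-[G'(a)-G'(\hat a)]\hat d.$$

Its norm is at most $L\|d\|\Delta+2L\Delta(\|d\|+\Delta)$. Integrate over $s$. ∎

The next lemma describes regular solutions. It is related to the Morse–Bott characterization of error bounds in [14]. It applies in particular to the maps

$$F(x)=Mx+W^*G(Wx)+b,\tag{10}$$

where $M$ and $W$ are linear, $M$ is monotone, and $G'$ is everywhere positive definite. All affine monotone maps have this form.

**Lemma 3.** *Let $\bar w\in S$ be strictly complementary and let $\mathcal T=\ker H_0'(\bar w)$. Then $\bar w$ is regular if and only if $S$ coincides with $\bar w+\mathcal T$ near $\bar w$. This is always so for maps of the form (10).*

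**Proof.** Since $S$ is convex, $S\subset\bar w+\mathcal T$. If $\bar w$ is regular and $d\in\mathcal T$, then $\operatorname{dist}(\bar w+sd,S)=O(s^2)$. So $S$ has no supporting hyperplane at $\bar w$ within $\bar w+\mathcal T$, and the two sets coincide locally.

Conversely, suppose they coincide. Write $w=\bar w+d+d'$ with $d\in\mathcal T$ and $d'\perp\mathcal T$. Then

$$H_0(w)=H_0(w)-H_0(\bar w+d)=H_0'(\bar w)d'+o(\|d'\|),$$

so $\operatorname{dist}(w,S)\le\|d'\|=O(r(w))$.

Finally, let $(u,v)\in\mathcal T$, $\zeta=u-v$ and $\bar D=P'(\bar z)$. Then $u=\bar D\zeta$ and $v=-(I-\bar D)\zeta=F'(\bar x)u$. By monotonicity, both $\langle\zeta,\bar D(I-\bar D)\zeta\rangle$ and $\langle u,F'(\bar x)u\rangle$ vanish.

The first fact says that $\zeta$ does not couple the positive and negative eigenspaces of $\bar z$. Thus $u$ is supported on the range of $\bar x$, and $v$ on that of $\bar y$. Under (10), the second fact gives $Wu=0$, so $F(\bar x+u)=\bar y+v$. Hence $\bar w+(u,v)\in S$ when $(u,v)$ is small. ∎

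Part (a) of the next lemma adapts the monotonicity argument of [18, Lemma 4]. Part (b) is what permits long directions.

**Lemma 4.** *Let $\bar w$ be regular and $c>0$. There are $C,\varepsilon>0$ with the following property. Assume $\|w-\bar w\|\le\varepsilon$, $0<\mu\le\varepsilon$ and $r(w)\le c\mu$. Let $D$ be self-adjoint, with $0\preceq D\preceq(1-\lambda)I$ for some $\lambda\in(0,1]$, and $\|D-P'(z)\|\le c\mu$. Let $d$ satisfy (8), with an error of norm at most $c\mu^2$ allowed in the first equation. Then:*

*(a) $\|d\|\le C(\mu+\mu^2/\lambda)$;*

*(b) if $\|d\|\le\varepsilon$, then $r(w+d)\le C\mu(\mu+\|d\|)$.*

**Proof.** (a) Let $w^*$ be the solution nearest to $w$, so that $\|w-w^*\|=O(\mu)$. Put $(\tilde x,\tilde y)=w+d-w^*$. Taylor's formula and $x^*=P(z^*)$ give

$$\tilde y=F'(x)\tilde x+O(\mu^2),$$

$$(I-D)\tilde x+D\tilde y=P(z)-P(z^*)-D(z-z^*)+O(\mu^2)=O(\mu^2).$$

With $\zeta=\tilde x-\tilde y$, it follows that

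$$\tilde x=D\zeta+O(\mu^2),\qquad-(I-D)\zeta=F'(x)D\zeta+O(\mu^2).$$

Take the inner product of the last equation with $D\zeta$. Since $F'(x)$ is monotone and $D(I-D)\succeq\lambda D^2$, we get $\lambda\|D\zeta\|^2\le O(\mu^2)\|D\zeta\|$. So $\tilde x$ and $\tilde y$ are $O(\mu^2/\lambda)$, which proves (a).

(b) Let $r^+=r(w+d)$. The hypotheses give $\|H_0(w)+H_0'(w)d\|=O(\mu^2+\mu\|d\|)$. Apply Lemma 2 to $H_0$, using the solutions nearest to $w$ and $w+d$. By Lemma 1, $H_0$ vanishes on the segment joining them.

The error bound gives $\Delta=O(\mu+r^+)$, and the triangle inequality gives $\Delta=O(\mu+\|d\|)$. Hence

$$r^+\le C'(\mu+r^+)(\mu+\|d\|).$$

For small $\varepsilon$, the term containing $r^+$ can be absorbed on the left. ∎

These estimates yield the main result of the section.

**Proposition 1.** *Let $g\in\mathcal{CM}\cup\{g_0\}$. For each regular run there are $C,R>0$ such that, for all large $k$,*

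$$\|d^k\|\le C\omega_k,\qquad\mu^{k+1}\le C\omega_k\mu^k,\qquad\text{where }\ \omega_k=(\mu^k)^2/\psi(R/\mu^k).$$

*Thus (6) implies $\mu^{k+1}/\mu^k\to0$. For $g=g_\gamma$ with $0\le\gamma<1$, we have $\mu^{k+1}=O((\mu^k)^{2-\gamma})$.*

*For these $g_\gamma$ and the null corrector, any run started close enough to $(\bar w,0)$, with $\bar w$ regular, either stops at a solution or converges to a regular solution.*

**Proof.** The set of cluster points is compact, so Lemma 4 applies with uniform constants for all large $k$. By (7) and (9) we may take $\lambda=\psi(R/\mu^k)$. Since $\lambda=O(\mu^k)$, we have $\mu^k=O(\omega_k)$, and (a) bounds $d^k$.

If $\omega_k$ is below a fixed threshold, then (b) gives $\hat\mu^k\le m(w^k+d^k)=O(\omega_k\mu^k)$. Otherwise the same bound follows from $\hat\mu^k\le\mu^k$.

For $g_\gamma$ we have $\omega_k\asymp(\mu^k)^{1-\gamma}$. While a run is near $(\bar w,0)$, each iteration at least halves $\mu^k$. With the null corrector its total movement is therefore $O((\mu^0)^{1-\gamma})$. By induction it stays near $\bar w$, and it converges. All solutions near $\bar w$ are regular. ∎

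By Lemma 3, for maps of the form (10) this result needs neither an error bound assumption nor nondegeneracy, even on the semidefinite cone.

## 4 Failure of superlinear convergence for light tails

We first turn local convex models into problems that satisfy all the hypotheses globally.

**Lemma 5.** *On $\Re^n$, $n\in\{2,3\}$, take coordinates $(t,\nu)$ in which $t$, $\nu_1$ and (if $n=3$) $\nu_2$ are nonzero multiples of $x_1-x_2$, $x_1+x_2-2$ and $x_3-1$. Suppose that on the ball $\|x-e\|<4$ the matrix $A(t)$ is $C^\infty$ and positive definite, and $f=\frac12\nu^TA(t)\nu$ is convex.*

*Then the restriction of $f$ to $\|x-e\|\le2$ has a $C^\infty$ convex extension to $\Re^n$. Its gradient $F$ is Lipschitz, satisfies (5) on the orthant, and has $S=\{(x,0):x\ge0,\ \nu=0\}$.*

**Proof.** Take $\chi f+L\varphi(\|x-e\|^2)$. Here $\chi\ge0$ is a smooth cutoff, equal to $1$ for $\|x-e\|\le3$ and compactly supported in the open ball. The function $\varphi$ is smooth, convex, zero exactly on $(-\infty,4]$, and eventually affine.

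The Hessian of the second term is at least $2L\varphi'(9)I$ where $\|x-e\|\ge3$, so the sum is convex for large $L$. It is nonnegative, and its zeros in the orthant form the stated segment.

For large $x$, $F(x)$ is a fixed positive multiple of $x-e$. So $F$ is Lipschitz, the residual $\|\min\{x,F(x)\}\|$ is coercive, and it suffices to check (5) near $X^*$.

There, $\min\{x_i,F_i(x)\}=F_i(x)$ for all $i$, except possibly one of $i=1,2$. Both $F_1$ and $F_2$ equal a nonzero multiple of $(A\nu)_1$ up to $O(\|\nu\|^2)$, and $F_3$ is a nonzero multiple of $(A\nu)_2$. Thus $\|\nu\|$ is at most a constant times the residual. So is the negative part of $x$, and (5) follows. ∎

The next lemma shows that the estimate of Prop. 1 is attained.

**Lemma 6.** *Let $g\in\mathcal{CM}$. Consider the following two problems:*

*(i) the problem given by Lemma 5 for $f=2\nu^2/(4-t)$, where $t=(x_1-x_2)/\sqrt2$ and $\nu=(x_1+x_2-2)/\sqrt2$;*

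*(ii) $F\equiv\operatorname{diag}(0,1)$ on the $2\times2$ symmetric matrices.*

*Each has a curve $w(\mu)$, tending to a regular solution as $\mu\to0$, with the following property. For all small $\mu$, $(w(\mu),\mu)\in\mathcal N$, and the predictor step from this point gives*

$$\hat\mu\ge c\,\mu\min\{1,\ \mu^2/\psi(1/\mu)\},\tag{11}$$

*where $c>0$ is independent of $\mu$.*

**Proof.** Write $\hat w=w+\theta d$ with $\theta\in[0,1]$.

(i) Use the orthonormal coordinates $(t,\nu)$. Let $x-e=y=(0,\nu)$ with $\nu=c_0\mu/2$. Then $z=e$, $r(w)\le c_0\mu$, and

$$F(x)=\begin{bmatrix}\nu^2/8\\\nu\end{bmatrix},\qquad F'(x)=\begin{bmatrix}\nu^2/16&\nu/4\\\nu/4&1\end{bmatrix}.$$

Put $\lambda=\psi(1/\mu)/(1-\psi(1/\mu))$ and $u=(\delta,\nu'-\nu)$. System (8) becomes $F(x)+F'(x)u=y+v=-\lambda(\delta,\nu')$. Solving it gives

$$(1+\lambda)\nu'=-\frac{\nu\delta}4,\qquad\delta\Big(1+\frac{\nu^2}{16(1+\lambda)}\Big)=\frac{\nu^2}{8\lambda}.$$

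The second coordinates of $\hat x-e$ and $\hat y$ are $(1-\theta)\nu+\theta\nu'$ and $(1-\theta)\nu-\theta\lambda\nu'$. Both are $O(\hat\mu)$, by (7) and Lemma 5. Subtracting gives $\theta\nu\delta=O(\hat\mu)$, and then $(1-\theta)\nu=O(\hat\mu)$. As $\delta\asymp\mu^2/\psi(1/\mu)$, this proves (11).

(ii) Let $a=(\cos\phi,\sin\phi)$, $b=(-\sin\phi,\cos\phi)$, and

$$z=aa^T-bb^T,\qquad y=\operatorname{diag}(0,1+\phi),\qquad x=z+y.$$

Then $r(w)=O(\phi)$, and we take $\phi$ to be a small fixed multiple of $\mu$. The limit point is strictly complementary, hence regular by Lemma 3.

System (8) gives $v=\operatorname{diag}(0,-\phi)$ and $(I-D)\zeta=bb^T-\operatorname{diag}(0,1)$, where $\zeta=u-v$. In the basis $a,b$,

$$\zeta_{aa}=-\delta,\qquad\zeta_{ab}=-2\phi+O(\phi^2),\qquad\zeta_{bb}=O(\phi^2),$$

where $\delta=\sin^2\phi/\psi(1/\mu)$. Consequently,

$$\hat x_{12}=2(1-\theta)\phi-\theta\delta\sin\phi\cos\phi+O(\phi^2).$$

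The second block of $H_0(\hat w)$ shows that $(1-\theta)\phi=O(\hat\mu)$. Also $a^T\hat xa=1-\theta\delta+O(\phi)\ge-r(\hat w)$, so $\theta\delta$ and $\hat x$ are bounded.

The matrices $\hat x,\hat y$ lie within $r(\hat w)$ of $P(\hat z),P(-\hat z)$, whose product is zero. Hence $\hat x_{12}\hat y_{22}=(\hat x\hat y)_{12}=O(\hat\mu)$. It follows that $\theta\delta\phi=O(\hat\mu+\phi^2)$.

Since $\tau\psi(\tau)\to0$, we have $\delta/\phi\to\infty$. Considering $\theta\le1/2$ and $\theta>1/2$ separately gives (11). ∎

We can now state the classification.

**Proposition 2.** *Fix $g\in\mathcal{CM}$, $\beta_1$ and $\beta_2$. With arbitrary correctors allowed, the following are equivalent:*

*(a) $g$ satisfies (6);*

*(b) $\mu^{k+1}/\mu^k\to0$ for every regular run on every problem (1);*

*(c) the same holds on problem (i) of Lemma 6;*

*(d) the same holds on problem (ii) of Lemma 6.*

*On both problems, the order $2-\gamma$ for $g_\gamma$, $0<\gamma<1$, cannot be improved, and no $g\in\mathcal{CM}$ makes all regular runs quadratic.*

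**Proof.** Prop. 1 gives (a)⇒(b), and (b) implies (c) and (d).

If (a) fails, then (11) gives $\hat\mu\ge c'\mu$ along a sequence of values $\mu\to0$. Let the corrector keep the iterates on the curve $w(\mu)$. Let it alternately jump down to a member of that sequence and choose $\mu^{k+1}=\min\{\hat\mu^k,\mu^k/2\}$. This run is regular and not superlinear.

For the last assertion, make the second choice at every iteration, and use (11) and $\tau\psi(\tau)\to0$. ∎

This proof uses the freedom in the corrector. We now remove that freedom when $\tau^2\psi(\tau)$ is bounded. On $\Re^3$, put $t=x_1-x_2$, $\nu=(x_1+x_2-2,\ 2x_3-2)$, and

$$f=\frac\eta2\,\nu^T(I+\varepsilon Q(t))\nu,\qquad Q(0)=0,\qquad Q'(t)=\begin{bmatrix}t&76\\76&q(t)\end{bmatrix},\tag{12}$$

where

$$q(t)=\int_0^t\Big(20+\tfrac{515}2(\tau^2-1)^2\Big)d\tau.$$

The function $q$ is odd, with $q(1)=472/3$, $q'(1)=20$ and $q''(1)=0$.

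The Schur complement of the $\nu$-block of $\nabla^2f$ is $\eta\varepsilon(\frac12\nu^TQ''\nu-O(\varepsilon)\|\nu\|^2)$, and $Q''\succeq I$. So Lemma 5 applies for small $\varepsilon>0$ and every $\eta>0$. Let $F$ be the resulting map. Near $X^*$ we have $\|F(x)\|\asymp\eta\|\nu\|$, with absolute constants. Write $s=\nu_2/\nu_1$.

**Lemma 7.** *There is a compact neighborhood $V$ of $(-1,3/4)$, on which $|t+1|\le0.1$, with the following property. Let $\varepsilon$ be small enough, $K\ge1$ and $0<\eta\le\varepsilon^2/K$. Suppose that $x$ has $(t,s)\in\pm V$ and $0<\|\nu\|\le0.1$, and that*

$$(F'(x)+\Lambda)u=-F(x)+p,\qquad\|\Lambda\|,\|p\|\le K\|F(x)\|^2.\tag{13}$$

*Then the coordinates of $x+u$ satisfy $(t^+,s^+)\in\mp V$ and $\|\nu^+\|\asymp\varepsilon\|\nu\|$, with absolute constants.*

*If also $\|\nu\|$ is small enough, depending on $\varepsilon$ and $\eta$, and $\|y\|,\|v\|\le2\|\nu\|^{3/2}$, then $\|F(x+\theta u)-y-\theta v\|$ is strictly decreasing in $\theta\in[0,1]$.*

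**Proof.** Write $\nu=\nu_1a$ with $a=(1,s)$, and put $t^+=t+\delta$ and $\nu^+=\varepsilon\nu_1b$. In the coordinates $(t,\nu)$, divide the first row of (13) by $\eta\varepsilon\nu_1^2/2$ and the other rows by $\eta\varepsilon\nu_1$. When $\Lambda=0$ and $p=0$, the result is

$$(a^TQ''a)\delta+2\varepsilon(Q'a)^Tb=a^TQ'a,\qquad(Q'a)\delta+(I+\varepsilon Q)b=0.$$

The terms $\Lambda$ and $p$ change the coefficients and right sides by $O(K\eta/\varepsilon)=O(\varepsilon)$. At $\varepsilon=0$ the system is triangular and nonsingular. Hence

$$\delta=\delta_0+O(\varepsilon),\qquad b=-\delta_0Q'a+O(\varepsilon),\qquad\delta_0=\frac{a^TQ'a}{a^TQ''a}.$$

Near $\pm(-1,3/4)$ this gives $(t^+,s^+)=\Phi(t,s)+O(\varepsilon)$, where $\Phi$ is the odd map

$$\Phi(t,s)=\Big(t+\frac{t+152s+s^2q(t)}{1+s^2q'(t)},\ \frac{76+sq(t)}{t+76s}\Big).$$

At $(-1,3/4)$ we find $Q'a=(56,-42)$, $\delta_0=2$, $\Phi=(1,-3/4)$, and

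$$\Phi'=\begin{bmatrix}2&-576/49\\9/32&-43/24\end{bmatrix}.$$

This matrix has trace $5/24$ and determinant $-163/588$. Their absolute values sum to less than one, so its spectral radius is less than one.

Thus $-\Phi$ maps a small closed ball $V$ about $(-1,3/4)$, in a suitable norm, into its interior. This inclusion survives the $O(\varepsilon)$ error. Since $\|b\|\asymp1$, the first assertion follows.

For the second assertion, let $E$ have rows $(1,0),(1,0),(0,2)$. As $\nu\to0$, the function $(F(x+\theta u)-y-\theta v)/(\eta\nu_1)$ differs by $o(1)$ in $C^1[0,1]$ from

$$G(\theta)=E(I+\varepsilon Q(t+\theta\delta))((1-\theta)a+\theta\varepsilon b).$$

Differentiating gives

$$G^TG'=-(1-\theta)\big(\|Ea\|^2+O(\varepsilon)\big)-\theta\varepsilon\big(a^TE^TEb+O(\varepsilon)\big).$$

At $\pm(-1,3/4)$ we have $a^TE^TEb=28+O(\varepsilon)$. So, for $V$ and $\varepsilon$ small, $G^TG'\le-\varepsilon$ on $[0,1]$. ∎

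**Proposition 3.** *Let $g\in\mathcal{CM}$ with $\sup_{\tau>0}\tau^2\psi(\tau)<\infty$. Fix the parameters of Algorithm 1, with the null or the usual corrector.*

*There are a $C^\infty$ convex function on $\Re^3$, whose gradient is Lipschitz and satisfies (5), and an open set of starting points whose closure meets $S\times\{0\}$, with the following properties. Every run from this set is regular and takes only unit steps. Every Newton step moves $x$ by at least $1$. Finally, $\mu^{k+1}\ge c\mu^k$ for all $k$, with $c>0$.*

**Proof.** We have $\psi(\tau)=O(\tau^{-2})$ and $g(\tau)-\tau=\int_\tau^\infty\psi=O(1/\tau)$. Suppose that $x\ge e/3$ and that $y,\mu$ are small. Then both (2) and (3) take the form

$$F(x)+F'(x)u=y+v=-\Lambda u+p,\qquad\|\Lambda\|,\|p\|\le K_1\mu^2,\tag{14}$$

where $K_1$ depends only on $g$. Enlarging $K_1$ if necessary, we also have

$$\|x-\mu g(z/\mu)\|_\infty\le\|y\|+K_1\mu^2.\tag{15}$$

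Use example (12), and take $\sigma=1/2$ for the null corrector. Fix $\varepsilon$ so that a step in Lemma 7 at least halves $\|\nu\|$ and multiplies $\|F\|$ by a factor in $[c_2,(1-\sigma)/4]$. Here $c_2>0$ does not depend on $K$ or $\eta$. Next set

$$K_2=3/(\beta_2c_2),\qquad K=\max\{1,K_1K_2^2\},\qquad\eta=\varepsilon^2/K.$$

For a sufficiently small $\bar\nu>0$, call $(w,\mu)\in\mathcal N$ *trapped* if

$$(t,s)\in\pm V,\qquad0<\|\nu\|<\bar\nu,\qquad\|y\|\le\|\nu\|^{3/2},\qquad\mu\le K_2\|F(x)\|.$$

By (15), the trapped points contain an open set whose closure meets $S\times\{0\}$.

At a trapped point, (14) implies (13). Along the step, $x$ stays above $e/3$. Moreover $y+v=O(\|\nu\|^2)$, so $\|y+v\|\le\|\nu^+\|^{3/2}$.

By (15), the first inequality defining $\mathcal N$ holds along the step for parameter values of order $\|\nu\|$. This remains true with any fixed positive constant in place of $\beta_1$. Therefore, along the predictor step,

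$$m(w+\theta d)=\|F(x+\theta u)-y-\theta v\|/\beta_2.$$

Lemma 7 shows that the unit step is chosen. Also $\frac12\|F(\hat x)\|\le\beta_2\hat\mu\le2\|F(\hat x)\|$, so $(\hat w,\hat\mu)$ is trapped.

A unit centering step from there gives

$$\|F(x^+)-y^+\|\le2\|F(x^+)\|\le\beta_2(1-\sigma)\hat\mu.$$

The usual corrector accepts it. The result is trapped, because $\hat\mu\le K_2\|F(x^+)\|$.

By induction, $t$ alternates between neighborhoods of $-1$ and $1$, so $\|u\|\ge1.8/\sqrt2>1$ at each step. Furthermore $\mu^k\asymp\|F(x^k)\|\to0$ and $\|F(x^{k+1})\|\ge c_2^2\|F(x^k)\|$. All cluster points have $x\ge e/3$, so the run is regular. ∎

## 5 Error bounds and invariance of the Jacobian

This section concerns the orthant. Let $\bar w$ be a strictly complementary solution, and put

$$B=\{i:\bar x_i>0\},\quad J=\{i:\bar y_i>0\},\quad\bar M=F'(\bar x),\quad T=\{h:h_J=0,\ (\bar Mh)_B=0\}.$$

Near $\bar w$ the first block of $H_0$ is $(y_B,x_J)$, so $\mathcal T=\{(h,\bar Mh):h\in T\}$. Consider the condition

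$$F'(x)h=\bar Mh\quad\text{for all }h\in T\text{ and all }x\text{ near }\bar x.\tag{16}$$

It is of the same kind as the assumptions in [13, 16], although we do not claim that it coincides with them. Since $h^T\bar Mh=0$ on $T$, it holds for the maps (10), and for gradients whose Hessian has a locally constant null space.

Say that $g$ has *short steps* at $\bar w$ if, for each $c>0$, direction (2) is $O(\mu)$ for $(w,\mu)$ near $(\bar w,0)$ with $r(w)\le c\mu$. By (9) and Taylor's formula, short steps give $r(w+d)=O(\mu^2)$, and hence $\hat\mu=O(\mu^2)$.

We use a theorem of Stewart [15] and Todd [17]. For a fixed subspace $\mathcal L\subset\Re^n$, the orthogonal projectors onto $\mathcal L$ for the inner products $a^T\Lambda b$ are uniformly bounded over all positive diagonal $\Lambda$. Consequently there is a constant $\bar\chi$ such that

$$\Lambda p\perp\mathcal L\quad\Longrightarrow\quad\|p\|\le\bar\chi\operatorname{dist}(p,\mathcal L).\tag{17}$$

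**Proposition 4.** *In the orthant case, let $\bar w$ be a strictly complementary solution.*

*(a) The function $g_0$ has short steps at $\bar w$ if and only if $\bar w$ is regular.*

*(b) Every $g\in\mathcal{CM}$ has short steps at $\bar w$ if and only if (16) holds.*

*Condition (16) implies regularity, and the converse is false.*

**Proof.** Suppose some $g$ has short steps. Starting from $w$ near $\bar w$, take unit steps with $\mu$ equal to the current residual. The residuals decrease quadratically, and the total movement is $O(r(w))$. So $\bar w$ is regular. Together with Lemma 4(a), this proves (a).

For $h\in T$, define near $\bar w$

$$\varphi_h(x)=h^TF(x)+(\bar Mh)^Tx=\ell_h^TH_0(w),\qquad\ell_h=(h+\bar Mh,\ h).$$

If $M$ is monotone and $h^TMh=0$, then $M^Th=-Mh$. Since $h^T\bar Mh=0$, it follows that

$$\nabla\varphi_h(x)=0\iff F'(x)h=\bar Mh.\tag{18}$$

As $\varphi_h(\bar x)=0$, condition (16) says that every $\varphi_h$ vanishes near $\bar x$.

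*Sufficiency in (b).* Assume (16). Then $F(\bar x+h)=\bar y+\bar Mh$ for small $h\in T$, so $\bar w$ is regular by Lemma 3. Near $\bar w$, the map $H_0'(w)$ vanishes on $\mathcal T$ and is uniformly injective on $\mathcal T^\perp$. By (9),

$$\operatorname{dist}(d,\mathcal T)=O(\mu+\mu\|d\|).$$

The first equation of (8) can be written as

$$((y+v)_B,(x+u)_J)=-\Lambda p,\qquad p=((u+y)_B,(v+x)_J),$$

where $\Lambda$ is positive diagonal and $O(\mu)$. Thus $H_0(w)+H_0'(w)d=(-\Lambda p,0)$.

Since $\ell_h^TH_0$ vanishes identically, $\Lambda p$ is orthogonal to $\mathcal L=\{h+\bar Mh:h\in T\}$. Also $\operatorname{dist}(p,\mathcal L)\le\operatorname{dist}(d,\mathcal T)+O(\mu)$. Now (17) gives

$$\|d\|=O(\mu+\|p\|)=O(\mu+\mu\|d\|),$$

and so $\|d\|=O(\mu)$.

*Necessity in (b).* Assume that every $g\in\mathcal{CM}$ has short steps. We claim that, near $\bar w$, the equation

$$H_0'(w)d=-H_0(w)\tag{19}$$

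has a solution of norm $O(r(w))$.

Otherwise there are $w_j\to\bar w$, with $r_j=r(w_j)$ strictly decreasing, for which (19) has no solution in the ball $\|d\|\le jr_j$. By compactness, this remains true when $P'(z_j)$ is replaced by any $D$ within some distance $\varepsilon_j>0$.

Let $\rho>0$ bound the absolute values of the entries of the $z_j$ from below. Choose $g\in\mathcal{CM}$ with $g'(-\tau)=\psi(\tau)\le\varepsilon_j$ for $\tau\ge\rho/r_j$. Taking $\mu=r_j$ shows that this $g$ does not have short steps, which proves the claim.

We already know that $\bar w$ is regular. By Lemma 3 and (18), both $\varphi_h$ and $\nabla\varphi_h$ vanish at nearby solutions. Hence $\ell_h^TH_0(w)=O(r(w)^2)$.

Fix $\alpha\in(0,1/2]$ and iterate $w_{i+1}=w_i+\alpha d_i$, using the solutions of (19) just obtained. Put $Y_i=(1-\alpha)^{-i}H_0(w_i)$. Taylor's formula gives

$$\|Y_{i+1}-Y_i\|=O\big(\alpha^2(1-\alpha)^i\|Y_i\|^2\big),\qquad\|w_{i+1}-w_i\|=O\big(\alpha(1-\alpha)^i\|Y_i\|\big).$$

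Let $w_0$ lie in a small neighborhood of $\bar w$, independent of $\alpha$. By induction, the $w_i$ stay near $\bar w$, $\|Y_i\|\le2\|Y_0\|$, and $\|Y_i-Y_0\|=O(\alpha)$.

On the other hand, $\ell_h^TY_i=O((1-\alpha)^i)\to0$. Thus $\varphi_h(x_0)=O(\alpha)$, and letting $\alpha\to0$ proves (16).

Finally, the limit point in Lemma 6(i) is regular. By (11), no $g\in\mathcal{CM}$ has short steps there, so (16) fails. ∎

In particular, on the orthant and for maps of the form (10), every regular run is quadratic for every $g\in\mathcal{CM}$. This removes all the tail conditions from [18, Prop. 2]. By Prop. 2, the corresponding statement on the semidefinite cone is false even for constant $F$.

## 6 Conclusion and Extensions

The quantity $\psi(R/\mu)$ acts as a regularization of the Newton system. Near regular solutions, it guarantees superlinear convergence exactly when it dominates $\mu^2$. The same threshold holds for explicit regularization, where strict complementarity is not needed.

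**Proposition 5.** *Let $\mathcal A$ be maximal monotone, let $X^*$ be the solution set of $0\in F(x)+\mathcal A(x)$, and put $r(x)=\|x-(I+\mathcal A)^{-1}(x-F(x))\|$. Assume $\operatorname{dist}(x,X^*)=O(r(x))$ near $\bar x\in X^*$. For $x\notin X^*$, define $x^+$ by*

$$0\in F(x)+(F'(x)+r(x)^\rho I)(x^+-x)+\mathcal A(x^+).$$

*If $0<\rho<2$, then $r(x^+)=O(r(x)^{\min\{2,\,1+\rho,\,3-\rho\}})$ near $\bar x$. For $\rho\ge2$, there is a problem satisfying (5) on which the rate is only linear from an open set of starting points.*

**Proof.** Write $r=r(x)$, $\lambda=r^\rho$ and $u=x^+-x$. Let $x^*$ be the solution nearest to $x$, and let $\xi=x^+-x^*$. Monotonicity of $\mathcal A$ and Taylor's formula give

$$\langle\xi,(F'(x)+\lambda I)\xi\rangle\le O(r^2+\lambda r)\|\xi\|.$$

So $\|u\|=O(r+r^2/\lambda)$, which tends to zero if $\rho<2$. The resolvent is nonexpansive, so Lemmas 1 and 2 give

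$$r(x^+)\le\|F(x^+)-F(x)-F'(x)u\|+\lambda\|u\|\le C(r+r(x^+))(r+\|u\|)+\lambda\|u\|.$$

Absorbing the term in $r(x^+)$ yields $r(x^+)=O(r^2+\lambda r+r^3/\lambda)$.

For $\rho\ge2$, take example (12) with the normal cone map of the orthant. The iterates stay positive, and Lemma 7 applies with $K=1$. ∎

Lee and Wright [11, Theorem 2.3] allow Hölder assumptions and inexact solves. In the Lipschitz setting above, their conditions reduce to $0<\rho<3/2$. Prop. 5 gives the exact range in that setting for exact solves.

Two further cases were raised in [18, Sec. 5]. The first is Kanzow's function $x_i+y_i-\sqrt{x_i^2+y_i^2+2\mu}$ [10]. Near a regular solution and for $r(w)=O(\mu)$, divide each row of its predictor equation by the sum of the two partial derivatives, which is $1+O(\mu)$. The result satisfies Lemma 4 with $\lambda\asymp\mu$, so $r(w+d)=O(\mu^2)$.

The second is the nonsmooth Newton method. On example (12), the Newton equations for $\min\{x,F(x)\}=0$ and for the Fischer–Burmeister reformulation both have the form (13), with an absolute constant $K$. With unit steps they therefore oscillate, and their residuals decrease only linearly, from an open set of starting points. The first of these iterations is the classical Newton method for the convex function $f$.

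Our convergence results are local, and those for smoothing methods assume strict complementarity. We have not determined when the usual corrector, started far from $S$, produces only strictly complementary cluster points.
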